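\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Newton-type Methods for Convex Optimization\\ with False Gradients and False Hessians}
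\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex minimization when an adversary may replace gradients and Hessians by arbitrary values, at times of its choosing. The remaining gradients are exact. Suppose that a fraction $\delta_1$ of $N$ oracle calls has a false gradient, and a further fraction $\delta_2$ has only a false Hessian. For functions with Lipschitz gradient and Hessian, we determine the exponent of the best dimension-free error of a deterministic method. The error is $N^{-7/2+o(1)}$, as for a perfect oracle, exactly when $2\delta_1+\delta_2<1$, a condition that allows most calls to be false. Otherwise it is $N^{-2+o(1)}$ if $\delta_1<1/2$, and it does not tend to zero if $\delta_1\ge1/2$.

The upper bound extends to objectives with a known convex Lipschitz non-smooth term, to inexact Newton differentials and to tensor models of every order. Under the same condition, for a strongly convex function with Lipschitz, strongly semismooth gradient and a good starting point, the error attainable with $N$ calls decays faster than $\exp(-N^k)$ for every $k$. All bounds count oracle calls, and no polynomial bound on the work between calls is claimed.
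\end{abstract}

\noindent\textbf{\textit{Keywords:}} Newton's Method, Unreliable Oracles, Higher Order Methods, Nonsmooth Optimization, Subspace Methods

\section{Introduction}
Newton-type methods owe their speed to derivative information, and this information can fail completely on some calls. Pinta~\cite{Pin} analyzes a method whose Hessian oracle returns an element of a Newton differential with probability $1-\delta$, with no condition on its bias or variance. Function values and gradients are exact there, so every step can be checked. That paper closes by asking for a fully stochastic method along the same lines. When the gradients can fail too, the checks are no more trustworthy than the steps. The aim of this work is to determine, for convex problems, when the speed of Newton-type methods survives this.

With a perfect oracle, the optimal error after $N$ calls is of order $N^{-(3p+1)/2}$ for methods of order $p$~\cite{MS,ASS,CHJJS,KG}. The optimal error for Hessians of bounded inaccuracy is obtained in~\cite{CLLLZ}. Methods with probabilistic models~\cite{CS,BCS,DGHS} control the probability of failure at each iteration. For gradient methods, adversarial errors have been treated under a bound on their total size~\cite{GV}, or with an honest majority of workers at every iterate~\cite{GDH}. We know of no earlier bound that retains the higher order rates when gradients and Hessians both fail and only the number of failures is limited.

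We consider the problem
\begin{equation*}
  \min_{x\in\bbR^n} f(x)+r(x),
\end{equation*}
where $r$ is a known convex Lipschitz function, and $f$ is a convex function with Lipschitz gradient that is accessible only through the oracle. Among the first $N$ calls, let $C_1$ have a false gradient, and let $C_2$ have the exact gradient but false higher order information. Fix $\eta\in(0,1]$. If the $p$th derivative of $f$ is Lipschitz, Theorem~\ref{thm:main} gives the error $O(T^{-(3p+1)/2})$ as soon as
\begin{equation}\label{eq:intro}
  N>(2+\eta)C_1+(1+\eta)C_2+T^{1+o(1)}.
\end{equation}
The method knows the regularity constants and a bound on the distance to a minimizer, but not $C_1$ or $C_2$. A false gradient thus costs about two calls. A false Hessian costs about one, as if it had been marked as missing. For $p=2$, Theorem~\ref{thm:threshold} shows that the resulting threshold is sharp.

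Repeating each call a fixed number of times does not give~\eqref{eq:intro}, because the adversary can spend its budget on a few decisive points. We instead nest three reductions, each of which tolerates wrong solutions of its subproblems. The rest of this section prepares two tools. The second section states the regularity assumption and studies one Newton step. The third section proves the main result, and the fourth treats the threshold, semismooth problems and random failures.

\subsection{Oracles}
A \emph{model} is a continuous map $H:\bbR^n\to\bbR^n$, usually a matrix. For each $x$ a set $\cH f(x)$ of correct models is fixed; it is specified in Section~\ref{sec:reg}. A call at $x$ returns a vector $g$ and a model $H$. The answer may depend in any way on $f$, on the algorithm and on the past.

\begin{definition}
A call has a \emph{false gradient} if $g\ne\nabla f(x)$. It has a \emph{false model} if $g=\nabla f(x)$ and $H\notin\cH f(x)$. The \emph{balance} of a set of $N$ calls, with $C_1$ false gradients and $C_2$ false models, is
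\begin{equation*}
  N-(2+\eta)C_1-(1+\eta)C_2.
\end{equation*}
A \emph{record} is a pair $(x,g)$. It is \emph{true} if $g=\nabla f(x)$, and \emph{false} otherwise.
\end{definition}

The balance is additive over disjoint sets of calls. Records are checked by the usual sequential test of noisy computation, see for instance~\cite{FRPU}. For positive integers $w$ and $v$, the procedure $\mathrm{Vote}(x,g;w,v)$ calls the oracle at $x$ repeatedly. A counter starts at $0$, rises by one when the returned gradient equals $g$, and falls by one otherwise. The vote \emph{accepts} when the counter reaches $v$, and \emph{rejects} when it reaches $-w$.

\begin{proposition}[Balance of a Vote]\label{prop:vote}
For a true record, the balance of the vote is always at most $v-(1+\eta)e$, where $e$ is the number of false models so far, and it is at most $-w$ on rejection. For a false record, it is always at most $w$, and it is at most $-(1+\eta)v$ on acceptance.
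\end{proposition}
\begin{proof}
Suppose that $s$ calls agreed with $g$ and $d$ did not, so that $-w\le s-d\le v$. For a true record the balance is $(s-d)-\eta d-(1+\eta)e$. For a false record every agreeing call has a false gradient, so the balance is at most $-(s-d)-\eta s$. On acceptance, $s\ge v$.
\end{proof}

\subsection{Deep Flats}
A flat is an affine subspace. Its \emph{depth} with respect to a probability measure is the infimum of the measures of the closed halfspaces whose boundary contains it. Deep flats are studied in~\cite{BMN}. We derive the estimate that we need from McMullen's theorem~\cite{McM}, by a sampling argument in the manner of~\cite{ClS,WW}.

\begin{theorem}[Upper Bound Theorem]
A $k$-dimensional polytope with at most $k+s$ vertices has at most $2\binom{\lfloor k/2\rfloor+s}{s}$ facets.
\end{theorem}

\begin{proposition}[Deep Flats]\label{prop:flat}
For every $\zeta\in(0,1/4)$ there is $\lambda\in(0,1)$ such that every probability measure with a density on $\bbR^k$, $k\ge1$, has a flat of dimension at most $(1-\lambda)k$ and depth at least $1/2-\zeta$.
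\end{proposition}
\begin{proof}
Put $s=\lfloor\zeta k\rfloor$ and $m=\lfloor\lambda_0k\rfloor$. The exponential growth rate of $2^m\binom km$ in $k$ tends to zero with $\lambda_0$. We can therefore fix $\lambda_0\in(0,1/4)$ and $k_0\ge2$ such that
\begin{equation}\label{eq:entropy}
  (1+\zeta)^s>2^{m+1}\binom km\qquad\text{for all }k\ge k_0.
\end{equation}
Let $\lambda=\min\{\lambda_0,1/k_0\}$. For $k<k_0$ a halving hyperplane suffices.

Let $k\ge k_0$, and suppose that every flat of dimension $k-m-1$ has depth below $1/2-\zeta$. Draw $k+s$ independent points. Their convex hull is almost surely a simplicial $k$-polytope. Any $k-m$ of the points lie on the boundary of a halfspace of measure below $1/2-\zeta$. If the other $s+m$ points avoid this halfspace, the chosen points are the vertices of a face. This happens with probability at least $(1/2+\zeta)^{s+m}$. Each facet contains $\binom km$ such faces, so
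\begin{equation*}
  \binom{k+s}{s+m}\Big(\frac12+\zeta\Big)^{s+m}\le2\binom km\binom{\lfloor k/2\rfloor+s}{s}.
\end{equation*}
Since $s+m\le k$, we have $\binom{k+s}{s+m}\ge\binom{k+s}{s}$. Moreover,
\begin{equation*}
  \binom{k+s}{s}\Big/\binom{\lfloor k/2\rfloor+s}{s}\ge\prod_{i=1}^s\frac{k+i}{k/2+i}\ge\Big(\frac{1+\zeta}{1/2+\zeta}\Big)^s.
\end{equation*}
Together these give $(1+\zeta)^s2^{-m}\le2\binom km$, contradicting~\eqref{eq:entropy}.
\end{proof}

\section{Regularity}\label{sec:reg}
We add a higher order term to the weak uniform Newton differentiability used in~\cite{Pin}.

\begin{definition}[Newton Differential]\label{def:newton}
Let $p\ge1$, $c,L\ge0$ and $\varphi(t)=ct+Lt^p$. The set $\cH f(x)$ consists of the models $H$ with
\begin{equation*}
  \|\nabla f(x+s)-\nabla f(x)-H(s)\|\le\varphi(\|s\|)\qquad\text{for all }s\in\bbR^n.
\end{equation*}
Two models are \emph{close} if $\|H(s)-H'(s)\|\le2\varphi(\|s\|)$ for all $s$. A model is \emph{usable} at $x$ if it is close to a member of $\cH f(x)$.
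\end{definition}

Any two members of $\cH f(x)$ are close. For $L=0$ and linear models we recover the inequality of~\cite{Pin}. For $p=2$ the definition covers Lipschitz Hessians known up to an error $c$. For larger integers $p$ it covers Taylor models of functions with Lipschitz $p$th derivative. When $c>0$, the gradient need not be differentiable.

\begin{assumption}[Regularity Assumption]\label{ass}
The function $f$ is convex with $M$-Lipschitz gradient, $r$ is convex and $M$-Lipschitz, and $f+r$ has a minimizer $\xbar$ with $\|\xbar\|\le1$. Furthermore $M\ge1$ and $c+L=1$. The algorithm knows $r$, $M$, $c$, $L$ and $p$.
\end{assumption}

The normalizations only fix the units of $x$ and $f$. Until the end of Section~\ref{sec:frame}, constants in $O(\cdot)$ depend only on $p$ and $\eta$. For a flat $E$, we write $P_E$ for the orthogonal projection onto its direction space, and $\nabla_E=P_E\nabla$.

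Fix $T\ge1$ and put
\begin{gather*}
  \gamma=\frac{3p+1}2,\qquad \eps=\frac c{T^2}+\frac L{T^\gamma},\qquad \kappa=\frac{2^{1-p}}{p+1},\qquad\sigma=\frac{12\cdot2^p}{\kappa},\\
  \ell=\log(8MT),\qquad h=\lceil\ell^{2/3}\rceil,\qquad b=T^{1/h}.
\end{gather*}
For $0\le i\le h$ define
\begin{equation*}
  \varphi_i(t)=\sigma\big(c\,b^{-2(h-i)}t+L\,b^{-\gamma(h-i)}t^p\big),\qquad
  \Phi_i(t)=t\varphi_i(t),\qquad \omega_i(x)=\int_0^{\|x\|}\varphi_i(t)\,dt.
\end{equation*}
Thus $\varphi_h=\sigma\varphi$ and $\varphi_0(1)=\sigma\eps$. Let $\tilde r$ be the Moreau envelope of $r$ with parameter $\eps/M^2$. It is convex and $M$-Lipschitz, its gradient is $M^2/\eps$-Lipschitz, and $r-\eps\le\tilde r\le r$.

An \emph{objective of level $i$} is a function $F=f+\psi$ with
\begin{equation*}
  \psi(x)=\tilde r(x)+\sum_{j=0}^i\omega_j(P_{W_j^\perp}x),
\end{equation*}
where $\{0\}=W_0\subseteq\dots\subseteq W_i$ are linear subspaces. The function $\psi$ is known to the algorithm. For $q\ge2$, the function $\|\cdot\|^q/q$ exceeds its linearization at $x$ by at least $2^{2-q}\|y-x\|^q/q$ at $y$, see~\cite[Lemma~4]{Nes}. Hence
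\begin{equation}\label{eq:growth}
  F(y)\ge F(x)+\ip{\nabla F(x)}{y-x}+\kappa\Phi_j\big(\|P_{W_j^\perp}(y-x)\|\big),\qquad 0\le j\le i.
\end{equation}
In particular, $F$ has a unique minimizer $x_E$ on each flat $E$.

We fix $\Lambda=(2MT)^{O(1)}$ so large that $\Lambda\ge2/\eps$, that $\sigma\varphi\le\Lambda\kappa\varphi_0$, and that every objective has $\|\nabla F(0)\|\le\Lambda$ and a $\Lambda\rho^{p-1}$-Lipschitz gradient on $\{\|x\|\le\rho\}$ for all $\rho\ge1$. This is possible because $\eps\ge T^{-\gamma}$ and $\|\nabla f(0)\|\le\|\nabla f(\xbar)\|+M\le2M$.

\begin{lemma}[Polynomial Bounds]\label{lem:poly}
There is $a=a(p)\ge1$ with the following property. Let $F$ be an objective, let $B\ge\Lambda$, and let the flat $E$ contain a point of norm at most $B$. Then, for $x\in E$:
\begin{enumerate}
\item if $\|x\|\le B$, then $\|\nabla F(x)\|\le B^a$;
\item if $\|\nabla_EF(x)\|\le1$, then $\|x\|\le B^a$;
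\item if $\|x\|\le B$ and $\|\nabla_EF(x)\|\ge1/B$, then $F(x)-F(x_E)\ge B^{-a}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, $\|\nabla F(x)\|\le2\Lambda B^p$. In the second, take $y\in E$ with $\|y\|\le B$. Adding~\eqref{eq:growth} for $(x,y)$ and $(y,x)$ gives $2\kappa\varphi_0(\|x-y\|)\le1+2\Lambda B^p$. As $\varphi(t)\ge t$ for $t\ge1$, we get $\|x-y\|\le2\Lambda^2B^p$. In the third, let $A=\Lambda(2B)^{p-1}$. A step of length $1/(AB)$ along $-\nabla_EF(x)$ decreases $F$ by at least $1/(2AB^2)$.
\end{proof}

A \emph{Newton point} on $E$, for a record $(x,g)$ with $x\in E$ and a model $H$, is a solution $y\in E$ of
\begin{equation}\label{eq:newtonpoint}
  P_E\big(g+H(y-x)+\nabla\psi(y)\big)=0.
\end{equation}
If there is no solution, we use $y=x$.

\begin{lemma}[Sufficient Decrease]\label{lem:decrease}
Let $F$ have level $h$ and let $E$ be a translate of $W_h^\perp$. If the record $(x,g)$ is true and $H$ is usable at $x$, then every Newton point satisfies
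\begin{equation*}
  F(y)-F(x_E)\le\tfrac14\big(F(x)-F(x_E)\big).
\end{equation*}
\end{lemma}
\begin{proof}
The left hand side $\Psi(y)$ of~\eqref{eq:newtonpoint} differs from $\nabla_EF(y)$ by at most $3\varphi(t)$, where $t=\|y-x\|$. By~\eqref{eq:growth} with $j=h$,
\begin{equation*}
  \ip{\Psi(y)}{y-x}\ge(2\kappa\sigma-3)\,t\varphi(t)-t\|\nabla_EF(x)\|.
\end{equation*}
This is positive for large $t$, so~\eqref{eq:newtonpoint} has a solution by Brouwer's theorem. For any solution $y$, put $d=F-F(x_E)$ and $\rho=\max\{\|x-x_E\|,\|y-x_E\|\}$. Convexity and~\eqref{eq:growth} give
\begin{equation*}
  d(y)\le\|\nabla_EF(y)\|\rho\le3\varphi(2\rho)\rho\le3\cdot2^p\rho\varphi(\rho)=\tfrac14\kappa\Phi_h(\rho)\le\tfrac14\max\{d(x),d(y)\},
\end{equation*}
which implies the claim.
\end{proof}

\section{Algorithmic Framework}\label{sec:frame}
Every subproblem in our method has the property that one true record certifies its solution.

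\begin{definition}[Tasks and Solvers]
A \emph{task} $(F,E,\tau)$ consists of an objective $F=f+\psi$, a flat $E$ and a positive tolerance function $\tau$. A record $(x,g)$, true or false, \emph{solves} it if
\begin{equation*}
  x\in E\quad\text{and}\quad\|P_E(g+\nabla\psi(x))\|\le\tau(x).
\end{equation*}
A \emph{solver of cost $w$}, where $w$ is a positive integer, is a procedure with the following properties for every behavior of the oracle. Its balance never exceeds $w$. If it stops, it returns a record that solves the task. If this record is false, its final balance is at most $-w$.
\end{definition}

When $E$ is a point, a single call is a solver of cost $1$. Non-constant tolerances are needed only in Section~\ref{sec:semi}. A task has \emph{size} $B\ge\Lambda$ if $\tau$ is a constant in $[1/B,1]$ and $E$ contains a point of norm at most $B$.

\begin{definition}[Reductions]
An \emph{entry} is a record $(x,g)$ together with at most $4/\eta$ models. It is \emph{false} if the record is false. It is \emph{good} if the record is true and one of the models is usable at $x$. Otherwise it is \emph{blank}.

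Consider a task $\cP$ and a rule that proposes a task for a list of entries. A list is \emph{admissible} if each of its records solves the task proposed for the preceding entries, and none solves $\cP$. For an integer $K\ge1$, the rule is a \emph{$K$-reduction} of $\cP$ if every admissible list satisfies
\begin{equation}\label{eq:reduction}
  \#\text{good}\le K+(1+\eta/2)\,\#\text{false}.
\end{equation}
\end{definition}

The models of an entry come from a vote. When $\mathrm{Vote}(x,g;w,u)$ accepts, take the models of its first $u$ agreeing calls, counted with multiplicity. As long as some remaining model is close to at least $\eta u/4$ remaining models, select it and remove all the models close to it. The selected models form the \emph{shortlist}, which has at most $4/\eta$ members. If at least $\eta u/4$ of the $u$ models lie in $\cH f(x)$, then one of those is removed, because they are pairwise close. In that case the shortlist contains a usable model.

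\begin{algorithm}
\caption{One Layer of the Newton-type Method}\label{alg}
\KwData{a task $\cP$, a $K$-reduction, solvers of cost $w$ for the proposed tasks}
$u\gets\lceil8/\eta\rceil w$,\quad $v\gets\lceil4K/\eta\rceil u$,\quad $\cL\gets$ the empty list\;
\While{true}{
  run the solver of the task proposed for $\cL$, obtaining $(x,g)$\;
  \eIf{$(x,g)$ solves $\cP$}{
    \lIf{$\mathrm{Vote}(x,g;w,v)$ accepts}{\Return $(x,g)$}
  }{
    \lIf{$\mathrm{Vote}(x,g;w,u)$ accepts}{append $(x,g)$ and its shortlist to $\cL$}
  }
  \lIf{$\cL$ has $\lceil25K/\eta\rceil$ entries}{empty $\cL$}
}
\end{algorithm}

\begin{lemma}[Composition]\label{lem:comp}
Suppose that all tasks proposed for admissible lists with fewer than $\lceil25K/\eta\rceil$ entries have solvers of cost $w$. Then Algorithm~\ref{alg} is a solver for $\cP$ of cost
\begin{equation*}
  w'=2Ku+w+v=O(Kw).
\end{equation*}
If it is run with $v=\infty$ instead, then whenever its balance exceeds this number $w'$, the latest call was made at the point of a true record that solves $\cP$.
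\end{lemma}
\begin{proof}
Call one pass through the loop a round. By Proposition~\ref{prop:vote}, a round that ends in a rejection has balance at most $w-w=0$, whether its record is true or false. The vote of a blank entry contains at least $(1-\eta/4)u$ false models, so its balance is at most $u-(1+\eta)(1-\eta/4)u\le-\eta u/2$. Since $w\le\eta u/8$, a round that appends an entry has balance at most
\begin{equation*}
  (1+\eta/8)u\ \text{ if good},\qquad-\eta u/4\ \text{ if blank},\qquad-(1+\eta)u\ \text{ if false}.
\end{equation*}
We have $(1+\eta/8)(1+\eta/2)\le1+3\eta/4$. By~\eqref{eq:reduction}, the rounds that built a list therefore have total balance at most
\begin{equation}\label{eq:list}
  2Ku-\frac{\eta u}4\,(\#\text{false}+\#\text{blank}).
\end{equation}
Also by~\eqref{eq:reduction}, the list has at most $K+3(\#\text{false}+\#\text{blank})$ entries. When it is emptied, $\#\text{false}+\#\text{blank}\ge8K/\eta$, so~\eqref{eq:list} is at most $0$.

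It follows that the balance is at most $2Ku$ at the start of every round, and at most $2Ku+w+v$ at all times. If a false record is returned, then $\eta v\ge4Ku$ bounds the final balance by
\begin{equation*}
  2Ku-w-(1+\eta)v\le-w'.
\end{equation*}
Finally, for any value of the upper barrier, the balance is at most $2Ku+w+u\le w'$ except during a vote on a true record that solves $\cP$.
\end{proof}

The first reduction supplies the acceleration. It combines the subspace method of Nemirovski and Yudin~\cite{NY} with higher order proximal steps, in the spirit of~\cite{MS}. A false record only enlarges the subspace, so the true records keep their orthogonality relations.

\begin{lemma}[Acceleration]\label{lem:acc}
Let $F$ have level $i<h$ and let $\tau\in(0,1]$. There is $\tau'=\tau/\Lambda^{O(1)}$ such that the following rule is an $O(b\log(\Lambda/\tau))$-reduction of $(F,\bbR^n,\tau)$: let $V$ be spanned by $W_i$ and the points of the list, and propose $(F+\omega_{i+1}\circ P_{V^\perp},\bbR^n,\tau')$.
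\end{lemma}
\begin{proof}
Put $m=\lceil32b/\kappa\rceil$, $\theta=1/(8m)$ and $\tau'=\theta\tau/(2\Lambda)$. Let $x_1,\dots,x_k$ be the points of the true records of an admissible list, and let $V_1,\dots,V_k$ be the subspaces used to obtain them. It suffices to bound $k$. Let $x_0=0$, let $x^*$ minimize $F$, and set
\begin{equation*}
  d_j=F(x_j)-F(x^*),\qquad z_j=P_{V_j^\perp}x_j,\qquad g_j=-\nabla\omega_{i+1}(z_j),\qquad a_j=\Phi_{i+1}(\|z_j\|).
\end{equation*}
For $j\ge1$ we have $\|\nabla F(x_j)-g_j\|\le\tau'$ and $\ip{g_j}{x_j}=-a_j$. The vector $g_j$ is orthogonal to $V_j$, which contains $W_i$ and all earlier $x_l$ and $g_l$.

We first control the errors $e_j=\tau'\|x_j-x^*\|$. Define $t_*$ by $\varphi_{i+1}(t_*)=\tau/2$, and put $a_*=t_*\tau/2\ge\tau^2/(4\sigma)$. No listed record solves the original task, so $\|g_j\|\ge\tau/2$ and $a_j\ge a_*$ for $j\ge1$. If $\|x_j-x^*\|\le t_*$, then $e_j\le\theta a_*$. Otherwise~\eqref{eq:growth} gives
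\begin{equation*}
  d_j\ge\kappa\varphi_0(t_*)\|x_j-x^*\|\ge\frac{\tau}{2\Lambda}\|x_j-x^*\|,
\end{equation*}
and $e_j\le\theta d_j$. Thus $e_j\le\theta(a_*+d_j)$ in both cases.

For $j<l$, convexity at $x_l$ gives $d_j\ge d_l+a_l-e_j-e_l$, and hence
\begin{equation}\label{eq:mono}
  (1+\theta)d_j\ge(1-\theta)d_l+a_l/2.
\end{equation}
In particular $d_l\le2d_j$. For $j<k$ it also follows that $d_j\ge a_*/3$, so $e_j\le4\theta d_j\le d_j/2$.

Now let $s+2m<k$. Summing~\eqref{eq:mono} over consecutive indices yields
\begin{equation*}
  \frac12\sum_{l=s+1}^{s+2m}a_l\le d_s+8m\theta d_s=2d_s.
\end{equation*}
So there is a set $I$ of $m$ indices in this range with $a_l\le4d_s/m$. For $l\in I$,
\begin{equation*}
  d_l\le\ip{g_l}{x_l-x^*}+e_l\le\ip{g_l}{x_s-x^*}+d_l/2.
\end{equation*}
Put $\rho=\|P_{W_i^\perp}(x_s-x^*)\|$. Averaging over $I$ and using orthogonality, we obtain
\begin{equation}\label{eq:avg}
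  \min_{l\in I}d_l\le\frac2{\sqrt m}\max_{l\in I}\|g_l\|\rho.
\end{equation}
Write $\varphi_i(t)=\alpha t+\beta t^p$ and $q=p+1$. By the choice of $I$ and by~\eqref{eq:growth},
\begin{equation*}
  b^2\alpha\|z_l\|^2+b^\gamma\beta\|z_l\|^q\le4d_s/m,\qquad\alpha\rho^2+\beta\rho^q\le d_s/\kappa.
\end{equation*}
Since $\|g_l\|=b^2\alpha\|z_l\|+b^\gamma\beta\|z_l\|^p$, it follows that
\begin{equation*}
  \|g_l\|\rho\le b\Big(\frac{4d_s}m\Big)^{1/2}\Big(\frac{d_s}\kappa\Big)^{1/2}+b^{\gamma/q}\Big(\frac{4d_s}m\Big)^{p/q}\Big(\frac{d_s}\kappa\Big)^{1/q}.
\end{equation*}
As $\gamma/q=1/2+p/q\ge1$, the bound~\eqref{eq:avg} becomes
\begin{equation*}
  \min_{l\in I}d_l\le\frac8\kappa\Big(\frac bm+\Big(\frac bm\Big)^{\gamma/q}\Big)d_s\le\frac{d_s}2.
\end{equation*}
The gap therefore halves within $2m$ true records. It starts at $d_0\le\Lambda^{O(1)}$ by Lemma~\ref{lem:poly}, and it is at least $a_*/3$ before the last record. Hence $k=O(m\log(\Lambda/\tau))$.
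\end{proof}

The second reduction lowers the dimension. It applies the weighting argument for searching with lies~\cite{RMKWS,LW} to deep flats. From now on, $\lambda$ is the constant of Proposition~\ref{prop:flat} for $\zeta=\eta/15$.

\begin{lemma}[Cutting]\label{lem:cut}
Let $E=S+U$, where $U$ is a linear subspace and $S\subseteq U^\perp$ is a flat of dimension $k\ge1$. Let $\tau'\le\tau$. Let $\nu$ be a probability measure with a density on a closed ball $\Omega$ of $S$, and let $\Omega^*\subseteq\Omega$ have positive measure. For a flat $S'\subseteq S$ that meets $\Omega$, and a record $(x,g)$ that solves $(F,S'+U,\tau')$ but not $(F,E,\tau)$, put
\begin{equation*}
  \xi=(P_E-P_{S'+U})(g+\nabla\psi(x)),\qquad\Gamma=\{s\in S~|~\ip\xi{s-x}\ge0\}.
\end{equation*}
Assume that $\Gamma\cap\Omega^*=\emptyset$ whenever the record is true. Then $(F,E,\tau)$ has an $O(1+\log(1/\nu(\Omega^*)))$-reduction to tasks $(F,S'+U,\tau')$ in which $S'$ meets $\Omega$ and $\dim S'\le(1-\lambda)k$.
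\end{lemma}
\begin{proof}
The vector $\xi$ is nonzero, parallel to $S$ and orthogonal to $S'$. So $\Gamma$ is a halfspace of $S$ whose boundary contains $S'$. Start from $\nu$ and, for each entry, multiply the density by $1-\zeta$ on its halfspace $\Gamma$. Propose the flat $S'$ that Proposition~\ref{prop:flat} gives for the normalized current measure. It meets $\Omega$, since otherwise its depth would be $0$.

Each entry multiplies the total mass by at most $1-\zeta(1/2-\zeta)$, and only false entries change the mass of $\Omega^*$. If $e$ of $j$ entries are false, then
\begin{equation*}
  (1-\zeta)^e\nu(\Omega^*)\le\exp\big(-j\zeta(1/2-\zeta)\big).
\end{equation*}
Using $-\log(1-\zeta)\le\zeta/(1-\zeta)$, we find
\begin{equation*}
  j\le\frac{\log(1/\nu(\Omega^*))}{\zeta(1/2-\zeta)}+\frac{2e}{(1-\zeta)(1-2\zeta)}.
\end{equation*}
The last term is at most $(2+\eta/2)e$, which proves~\eqref{eq:reduction}.
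\end{proof}

\begin{corollary}\label{cor:cut}
A task $(F,S+U,\tau)$ of size $B$, with $\dim S=k$, has an $O((k+1)\log B)$-reduction to tasks $(F,S'+U,\tau')$ of size $B^{O(1)}$ with $\dim S'\le(1-\lambda)k$.
\end{corollary}
\begin{proof}
For $k=0$, propose the task itself. Otherwise let $E=S+U$, let $s^*=P_{U^\perp}x_E$, and let $\nu$ be uniform on $\Omega=\{s\in S~|~\|s\|\le B^a+1\}$. Consider a true record as in Lemma~\ref{lem:cut}. Part~2 of Lemma~\ref{lem:poly}, applied on $S'+U$, gives $\|x\|\le B^{O(1)}$ for every $\tau'\le1$. Parts~1 and~3 then give $Z=B^{O(1)}$, with $Z\ge B$ and independent of $\tau'$, such that
\begin{equation*}
  \|x-x_E\|\le Z,\qquad\|\nabla F(x)\|\le Z,\qquad F(x)-F(x_E)\ge3/Z.
\end{equation*}
Take $\tau'=Z^{-2}$, and let $\Omega^*$ be the ball of radius $Z^{-2}$ around $s^*$ in $S$. For $s\in\Omega^*$,
\begin{equation*}
  \ip\xi{s-x}=\ip\xi{x_E-x}+\ip\xi{s-s^*}\le-\frac3Z+\tau'Z+\frac1Z<0.
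\end{equation*}
As $\nu(\Omega^*)\ge B^{-O(k)}$, Lemma~\ref{lem:cut} applies.
\end{proof}

The third reduction is the only one that uses the models. A shortlist offers several Newton points, of which perhaps only one is useful. If they were tested in turn, the adversary would need to falsify only the tests of that one. We minimize over their affine hull instead, so the correct model never has to be identified.

\begin{lemma}[Newton Steps]\label{lem:newton}
Let $(F,E,\tau)$ have size $B$, with $F$ of level $h$ and $E$ a translate of $W_h^\perp$. There is $\tau'=B^{-O(1)}$ such that the following rule is an $O(\log B)$-reduction: propose $(F,E',\tau')$, where $E'$ is the affine hull of the point of $E$ nearest to $0$ and of one Newton point on $E$ for each model of each entry.
\end{lemma}
\begin{proof}
Put $d=F-F(x_E)$. As in the previous proof, there is $Z=B^{O(1)}$, independent of $\tau'\le1$, such that every true record of an admissible list satisfies $\|x-x_{E'}\|\le Z$ and $1/Z\le d(x)\le Z$. With $\tau'=1/(4Z^2)$, such a record also satisfies $d(x)\le d(x_{E'})+1/(4Z)$.

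Let $x$ belong to a good entry and $x'$ to a later true record. By Lemma~\ref{lem:decrease}, the flat used for $x'$ contains a point $y$ with $d(y)\le d(x)/4$. Therefore
\begin{equation*}
  d(x')\le d(x)/4+1/(4Z)\le d(x)/2,
\end{equation*}
and there are at most $1+2\log_2Z$ good entries.
\end{proof}

We can now assemble the method.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\eta\in(0,1]$ and $T\ge1$, and put $\ell=\log(8MT)$. There are a deterministic algorithm and a number
\begin{equation*}
  T^*\le T\exp\big(O(\ell^{2/3}\log\ell)\big),
\end{equation*}
independent of $n$, with the following property for every behavior of the oracle and every $N$. If the first $N$ calls contain $C_1$ false gradients and $C_2$ false models, and
\begin{equation*}
  N>(2+\eta)C_1+(1+\eta)C_2+T^*,
\end{equation*}
then the point $x^N$ of the $N$th call satisfies
\begin{equation}\label{eq:error}
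  (f+r)(x^N)-(f+r)(\xbar)\le(\sigma+2)\Big(\frac c{T^2}+\frac L{T^{(3p+1)/2}}\Big).
\end{equation}
Here $\sigma$ depends only on $p$, and the constant in $O(\cdot)$ only on $p$ and $\eta$.
\end{theorem}
\begin{proof}
Start from the task $(F,\bbR^n,\tau_0)$, with $F$ of level $0$ and $\tau_0=\eps\Lambda^{-a}/2$. By Lemma~\ref{lem:poly}, a true record that solves it has $F(x)\le\min F+\eps$. Hence
\begin{equation*}
  (f+r)(x)\le F(x)+\eps\le F(\xbar)+2\eps\le(f+r)(\xbar)+(\sigma+2)\eps.
\end{equation*}
We reduce this task through four groups of layers. Within a layer, all tasks use a common upper bound $K$, and lists have $O(K)$ entries. Call a quantity \emph{small} if it is at most $\exp(O(\ell^{1/3}))$. Both $\ell$ and $b$ are small.

\begin{enumerate}
\item Apply Lemma~\ref{lem:acc} $h$ times. The tolerances stay above $\Lambda^{-O(h)}$, so $K=O(b\ell^2)$ in each layer. The resulting objectives have level $h$, and $\dim W_h=O(hb\ell^2)$ is small. The tasks have a size $B$ with $\log B=O(\ell^2)$.

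\item Apply Corollary~\ref{cor:cut} with $U=W_h^\perp$, starting from $S=W_h$. After $O(\ell^{1/3})$ layers, $S$ is a point. Each layer multiplies $\log B$ by a constant, so $\log B$ and $K$ remain small.

\item Apply Lemma~\ref{lem:newton} once. Here $K=O(\log B)$ is small, and the proposed flats have dimension $O(K)$.

\item Apply Corollary~\ref{cor:cut} with $U=\{0\}$. After $O(\ell^{1/3})$ layers, again with small $K$, the flats are points.
\end{enumerate}

The last tasks have solvers of cost $1$. We apply Lemma~\ref{lem:comp} from the last layer to the first, so that all tasks of a layer receive the same cost. The cost in the first layer is
\begin{equation*}
  T^*\le\big(O(b\ell^2)\big)^h\exp\big(O(\ell^{2/3})\big)\le T\exp\big(O(\ell^{2/3}\log\ell)\big).
\end{equation*}
Run the first layer with $v=\infty$. The hypothesis says that the balance after $N$ calls exceeds $T^*$. By Lemma~\ref{lem:comp}, $x^N$ is the point of a true record that solves the first task.
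\end{proof}

\begin{remark}
The method uses no function values, and correct models at the same point need not agree. Correct gradients must be exact. Theorem~\ref{thm:main} bounds oracle calls only: the choice of deep flats, the comparison of models and the solution of~\eqref{eq:newtonpoint} are treated as exact operations at no cost.
\end{remark}

\section{Applications}
We first show that the weights $2$ and $1$ describe the exact region in which Hessians improve the rate. We then turn to local convergence for semismooth gradients, and to random failures.

\subsection{The Threshold for Second Order Rates}
Let $\mathcal F$ be the class of convex functions with $1$-Lipschitz gradient, $1$-Lipschitz Hessian and a minimizer in the unit ball. Here $r=0$, models are matrices, and the correct model is $\nabla^2f(x)$. For $\delta_1,\delta_2\in[0,1]$, allow at most $\lceil\delta_1N\rceil$ false gradients and $\lceil\delta_2N\rceil$ false models among $N$ calls. Let $e_N$ be the supremum over the dimension of the best worst-case error, in function value, of a deterministic method on $\mathcal F$.

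\begin{theorem}[Threshold]\label{thm:threshold}
For fixed $\delta_1$ and $\delta_2$, as $N\to\infty$,
\begin{equation*}
  e_N=\begin{cases}
    N^{-7/2+o(1)}&\text{if }2\delta_1+\delta_2<1,\\
    N^{-2+o(1)}&\text{if }2\delta_1+\delta_2\ge1\text{ and }\delta_1<1/2,\\
    \Theta(1)&\text{if }\delta_1\ge1/2.
  \end{cases}
\end{equation*}
\end{theorem}

We use two known lower bounds for deterministic methods in sufficiently high dimension. First, $N$ exact second order calls leave a worst-case error of order at least $N^{-7/2}$ on $\mathcal F$~\cite{ASS}. Second, $k$ exact evaluations of the value and the gradient leave a worst-case error of order at least $(k+1)^{-2}$ on the quadratics
\begin{equation}\label{eq:quad}
  Q(z)=\tfrac12\ip{Az}z-\ip{Az^*}z,\qquad0\preceq A\preceq I,\quad\|z^*\|\le1,
\end{equation}
see~\cite{NY,Nem}.

\begin{lemma}\label{lem:lower}
There is an absolute constant $a_0>0$ with the following property. If $N\le2C_1+C_2$ and the dimension is large enough, then an oracle with at most $C_1$ false gradients and $C_2$ false models can force every deterministic method to an error of at least $a_0(C_2+1)^{-2}$ on $\mathcal F$.
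\end{lemma}
\begin{proof}
Fix a smooth convex $\chi:\bbR\to\bbR$ with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. Then $\chi\ge0$ and $0\le\chi'\le1$. For $Q$ as in~\eqref{eq:quad}, put
\begin{equation*}
  R(z)=2\|z\|^2-5,\qquad G=Q+\chi(R-Q).
\end{equation*}
The Hessian of $G$ is $(1-\chi')A+4\chi'I+\chi''\,\nabla(R-Q)\nabla(R-Q)^T$, so $G$ is convex. We have $R-Q<-1$ for $\|z\|\le1$ and $R-Q>1$ for $\|z\|\ge3$. Thus $G\ge Q$, both functions attain the same minimum at $z^*$, and $G=R$ near every $z$ with $\|z\|\ge3$. The second and third derivatives of $G$ are bounded by absolute constants. For a small absolute $a_1>0$, the two functions
\begin{equation*}
  f_\pm(x)=a_1G(4x\mp3e_1)
\end{equation*}
therefore belong to $\mathcal F$.

During the first $\min\{N,2C_1\}$ calls, answer with the derivatives of $a_1R(4x-3e_1)$ if $x_1\le0$, and with those of $a_1R(4x+3e_1)$ otherwise. These answers do not depend on $Q$. The first kind is correct for $f_+$, and the second for $f_-$.

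Each answer has a false gradient for the other sign. By symmetry, it suffices to check that $\nabla G(z)\ne4(z+6e_1)$ when $z_1\ge-3$. For $\|z\|\ge3$ we have $\nabla G(z)=4z$, and for $\|z\|<3$ we have $\|\nabla G(z)\|<12\le4(z_1+6)$. Choose a sign for which at most $C_1$ of these gradients are false.

At most $C_2$ calls remain. Answer them with the true gradient and the matrix $-I$. Each such answer can be computed from one value and one gradient of $Q$. The method is then a first order method for $Q$ with at most $C_2$ evaluations. Since $G-\min G\ge Q-\min Q$, the lower bound for~\eqref{eq:quad} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
In the first case, choose $\eta$ with $(2+\eta)\delta_1+(1+\eta)\delta_2<1$. Theorem~\ref{thm:main} applies with $p=2$, $c=0$, $L=1$ and $T=N^{1-o(1)}$. The matching lower bound holds even for a perfect oracle.

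In the second case, replace every returned matrix by $0$. This model is always correct for $c=1$ and $L=0$. Theorem~\ref{thm:main}, with $(2+\eta)\delta_1<1$, gives the upper bound, and Lemma~\ref{lem:lower} gives the lower bound.

In the third case, apply Lemma~\ref{lem:lower} with $C_2=0$. The point $0$ always has error at most $1/2$.
\end{proof}

For example, the exponent $7/2$ survives with $10\%$ false gradients and a further $70\%$ false Hessians, although only one call in five is then correct.

\subsection{Semismooth Newton Methods}\label{sec:semi}
The framework also works when Newton differentiability holds only at the solution. In this subsection $r=0$, and $f$ is $1$-strongly convex with $M$-Lipschitz gradient. For a known $L\ge1$, let $\cH f(x)$ consist of the invertible matrices $H$ with
\begin{equation*}
  \|x-H^{-1}\nabla f(x)-\xbar\|\le L\|x-\xbar\|^2.
\end{equation*}
If $\nabla f$ is strongly semismooth at $\xbar$ and $L$ is large enough, this set contains every Clarke generalized Hessian at $x$. Constants in $O(\cdot)$ may now depend on $M$, $L$ and $\eta$, but not on $n$.

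\begin{theorem}[Superlinear Decay]\label{thm:local}
Assume $\|\xbar\|\le1/(216LM^3)$, and let $\eps>0$ satisfy $J=\log\log(1/\eps)\ge2$. There is a deterministic algorithm for which $\|x^N-\xbar\|\le\eps$ whenever
\begin{equation*}
  N>(2+\eta)C_1+(1+\eta)C_2+J^{O(\log J)}.
\end{equation*}
\end{theorem}
\begin{proof}
We use tasks with $F=f$ and $\psi=0$. The Newton point of a record and a matrix is $x-H^{-1}g$, or $x$ if $H$ is singular. Two matrices are now \emph{close} if their Newton points are within $2L\|g\|^2$ of each other. For a true record we have $\|x-\xbar\|\le\|g\|$. The members of $\cH f(x)$ are then pairwise close, and a usable matrix has its Newton point within $3L\|g\|^2$ of $\xbar$. Lemmas~\ref{lem:comp} and~\ref{lem:cut} hold with the same proofs.

The first task is $(f,\bbR^n,\eps)$. Let $Y$ consist of $0$ and all Newton points of the list, and let $E$ be its affine hull. Put $\rho(x)=\dist(x,Y)+\eps'$ with $\eps'=\eps/(2M)$, and propose $(f,E,\rho/2)$. A true record that solves this task has $\|x-x_E\|\le\rho(x)/2$. Since $\rho$ is $1$-Lipschitz, $\|x-x_E\|\le\rho(x_E)$. Comparing function values gives $\|x_E-\xbar\|\le\sqrt M\dist(\xbar,E)$, and so
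\begin{equation*}
  \|x-\xbar\|\le3\sqrt M\dist(\xbar,Y)+\eps'.
\end{equation*}
If the record is listed, then $\|x-\xbar\|>2\eps'$, and therefore
\begin{equation*}
  2\eps'<\|x-\xbar\|\le6\sqrt M\dist(\xbar,Y).
\end{equation*}
As $\|g\|\le M\|x-\xbar\|$, a good entry replaces $108LM^3\dist(\xbar,Y)$ by at most its square. This quantity starts at $1/2$ or less and never increases. The rule is thus an $O(J)$-reduction, and $|Y|=O(J)$ in Algorithm~\ref{alg}.

Next fix $Y$, and consider a task $(f,E,\theta\rho)$ with $\theta\le1$, where $E$ has dimension $k\ge1$ and contains a point of norm at most $B$, $B\ge1$. Then $\|x_E\|\le3MB$. We apply Lemma~\ref{lem:cut} with $U=\{0\}$ and $\tau'=\theta\rho/(3M)$. Let $\nu$ have density proportional to $\rho^{-k}$ on $\Omega=\{s\in E~|~\|s\|\le7MB\}$. Let $\Omega^*$ be the ball in $E$ of radius $\theta\rho(x_E)/(6M^2)$ around $x_E$. It lies in $\Omega$, because $0\in Y$.

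For a true record as in that lemma, put $d=\|x-x_E\|$ and $t=\|\nabla_Ef(x)\|$. Then $\theta\rho(x)<t\le Md$. Hence $\rho(x_E)\le2Md/\theta$, and the radius of $\Omega^*$ is at most $d/(3M)$. Strong convexity gives $\ip{\nabla f(x)}{x-x_E}\ge d^2\ge td/M$. For $s\in\Omega^*$ we obtain
\begin{equation*}
  \ip\xi{s-x}\le-\frac{td}M+\frac{td}{3M}+\frac{td}{3M}<0.
\end{equation*}
Let $V_k$ be the volume of the unit ball of $\bbR^k$. Using $\rho(s)^{-k}\le\sum_{y\in Y}(\|s-y\|+\eps')^{-k}$ on $\Omega$, and $\rho\le2\rho(x_E)$ on $\Omega^*$, we find
\begin{equation*}
  \int_\Omega\rho^{-k}\le|Y|V_k\Big(1+k\log\frac{7MB}{\eps'}\Big),\qquad
  \int_{\Omega^*}\rho^{-k}\ge V_k\Big(\frac\theta{12M^2}\Big)^k.
\end{equation*}

After $O(\log J)$ such layers the flats are points; a task whose flat is already a point proposes itself. Each layer changes $B$ and $1/\theta$ by a constant factor, so both remain $J^{O(1)}$. The two integrals then give $K=J^{O(1)}$ in every layer. Lemma~\ref{lem:comp}, with $v=\infty$ in the first layer, completes the proof.
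\end{proof}

If $2\delta_1+\delta_2<1$ and a large $N$ is given in advance, we may take $J=\exp(a_2\sqrt{\log N})$ for some $a_2>0$. The error $\exp(-e^J)$ then decays faster than $\exp(-N^k)$ for every $k$.

\subsection{Random Failures}
Theorem~\ref{thm:main} holds on every sample path, so it yields expectation and tail bounds of the kind considered in~\cite{Pin}. Let $Z_k$ be $2$ if the $k$th call has a false gradient, $1$ if it has a false model, and $0$ otherwise.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, assume that $\bbE(Z_k\,|\,Z_1,\dots,Z_{k-1})\le\delta<1$ for all $k$, and take $\eta=(1-\delta)/2$. Then~\eqref{eq:error} holds at a random time with expectation at most $(T^*+1)/\eta$. For each $N\ge2T^*/\eta$, it holds with probability at least $1-\exp(-\eta^2N/18)$.
\end{proposition}
\begin{proof}
The variables $X_k=1-(1+\eta)Z_k$ lie in $[-2,1]$ and have conditional mean at least $\eta$. The balance after $N$ calls is at least $S_N=X_1+\dots+X_N$. Let $N^*$ be the first $N$ with $S_N>T^*$. Optional stopping gives $\eta\,\bbE\min\{N^*,N\}\le T^*+1$ for every $N$, which proves the first claim. For the second, $S_N\le T^*$ requires the centered sum to be at most $-\eta N/2$. By the Azuma--Hoeffding inequality, this has probability at most $\exp(-\eta^2N/18)$.
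\end{proof}

A failure probability $\beta$ thus adds $O(\log(1/\beta))$ calls, whereas a fixed number of repetitions of each call multiplies the count by a logarithmic factor. No moment of the false answers is involved.

\section{Conclusions}
Newton-type methods for convex problems do not need a trusted source against which to check their steps. Provided that correct gradients are exact, the optimal second order exponent survives precisely when the fraction of fully correct calls exceeds the fraction of false gradients. The same condition is sufficient for the higher order rates and for superlinear decay on semismooth problems.

We have not determined the smallest possible subpolynomial factor in Theorem~\ref{thm:main}, nor whether the last term in Theorem~\ref{thm:local} can be reduced to $O(\log\log(1/\eps))$. It would also be valuable to reach the threshold with polynomial work between calls.

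\end{document}
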